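# Functional linear regression for informatively missing functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for functional linear regression with partially observed curves assumes that the missing parts are chosen independently of the data. We let them depend, through an unknown rule, on an unknown finite number of unknown features that enter the curve and the response additively. No instrument has to be named. We show that the directions of the selection bias can be read off from the complex zeros of an observable moment generating function. The resulting estimator of the slope attains the minimax rates of completely observed curves, and it covers designs in which every curve has a gap. For Gaussian data, the result holds for every selection rule that is not exactly a Gaussian bell in some direction, provided the features are visible in the observed data. Neither restriction can be dropped. Non-Gaussian curves and measurement errors are also treated.

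**Keywords:** Functional linear model; Partially observed functional data; Missing not at random; Minimax rate; Measurement error.

## 1 Introduction

The functional linear model relates a scalar response to a random curve through a slope function. Suppose that the covariance eigenvalues decay like $j^{-a}$ and the slope coefficients like $j^{-b}$. The optimal squared $L^2$ error from $n$ complete curves is then $n^{-(2b-1)/(a+2b)}$ ([6]). Optimal rates for curves sampled at noninformative times are obtained in [21].

Many curves are recorded on only part of their domain. Their reconstruction is studied in [10] and [8], and Wang, Lai, Jiang, Kong and Zhang [18] use reconstructed scores to estimate the slope. Their error bound contains a reconstruction variance that need not tend to zero. They assume that the data are missing completely at random (MCAR), and leave systematic missingness as an open problem. That case matters because dropout is often related to the outcome and to the unrecorded part of the curve.

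Some departures from MCAR have been studied. The closest work is [12], which estimates the mean and covariance when missingness depends on the component of the curve in a known space of polynomials. Dropout that is missing at random is treated in [1] for Gauss–Markov processes, and [9] models censoring and informative sampling jointly. In the wider literature, nonignorable missingness is usually handled by restricting the form of the selection rule ([7], [19], [14]) or by naming a variable excluded from it ([5], [17]). If the selection probability is only assumed to be bounded below, rates are logarithmic even for Gaussian data ([13]). We know of no earlier optimal rate for the slope when parts of the predictor are missing not at random.

In this paper, the curve and the response are the sum of a finite-dimensional component that drives the missingness and an independent remainder. Both are unknown. The moment generating function of the complete cases is then a product of two factors. At a complex zero of the first factor, its gradient points along the directions of selection bias, including their unobserved parts. The zeros of the second factor are shared by all missingness patterns, so the incomplete cases can be used to cancel them. One contour integral performs both operations.

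We make three contributions. First, we identify the slope and estimate it at the complete-data minimax rates, for both estimation and prediction. Second, we give primitive conditions for the result. For Gaussian data they allow every selection probability bounded away from zero and every deterministic rule. Third, we show that the two restrictions in the Gaussian result are needed, and that no estimator based on the complete cases alone is consistent in this model.

Several ingredients have earlier sources. Correcting a covariance for selection on known variables goes back to Pearson and Lawley [11]. Identification through non-normality goes back to [15], and non-Gaussian subspaces are estimated in [2]. Zeros of characteristic functions are used in independent component analysis in [20].

Section 2 sets out the model. Sections 3.1 and 3.2 treat curves without and with measurement error. Section 4 gives lower bounds, and Section 5 is a discussion. Proofs are in the Appendix.

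## 2 Functional Linear Model

Let $\mathcal T=[0,1]$ and
$$Y=\alpha+\int_{\mathcal T}\gamma(t)X(t)\,dt+\epsilon,\qquad E\epsilon=0,\quad E[\epsilon X]=0. \tag{1}$$
Let $C_X$ be the covariance operator of $X$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_j$. We take $\gamma=\sum_j\gamma_j\phi_j$, so that $\gamma$ is determined by $C_X$ and $g=\operatorname{cov}(X,Y)=C_X\gamma$. Given estimators $\hat C_X$ and $\hat g$ and a threshold $\rho>0$, the principal component estimator is
$$\hat\gamma=\sum_{j:\hat\lambda_j\ge\rho}\hat\lambda_j^{-1}\langle\hat g,\hat\phi_j\rangle\hat\phi_j. \tag{2}$$

Write $V=(X,Y)\in\mathbb H=L^2(\mathcal T)\oplus\mathbb R$, with mean $\mu$ and covariance $\Sigma$. Both $C_X$ and $g$ are blocks of $\Sigma$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. Operators carry the operator norm, and $T^+$ is the Moore–Penrose inverse.

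We observe $n$ independent copies of $(O,X|_O,Y)$, where the random set $O$ may depend on $V$.

**Windows.** Fix bounded functions $\chi_1,\dots,\chi_{k_0}$ with sum one. For each pair $k,l$, fix a set $J_{kl}=J_{lk}$, called a window, outside which $\chi_k$ and $\chi_l$ vanish. Each window will be fully observed with positive probability. On $\mathbb H$ put $\chi_k(x,y)=(\chi_kx,y/k_0)$.

If complete curves occur, take $k_0=1$ and the single window $\mathcal T$. This is the situation of [18], where $O$ is an interval and every pair of points is observed together with positive probability. If every curve has a gap, take smooth $\chi_k$ with small supports.

**Labels.** For a window $J$, fix sets $J_0=J$ and $J_1,\dots,J_L\subset J$ such that $O$ always contains at least one of them. Put
$$D=\min\{d:J_d\subset O\},\qquad p_d=P(D=d),\qquad \Pi_d(x,y)=(x1_{J_d},y).$$
Thus $\Pi_dV$ is observed when $D=d$. Let $E_d$, $\mu_d$ and $\Sigma_d$ denote expectation, mean and covariance given $D=d$. The simplest example is dropout after a time $t_0$, where $J_0=\mathcal T$, $L=1$ and $J_1=[0,t_0]$.

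**Missing mechanism.** For each window we assume
$$V=B\zeta+G,\qquad G\text{ independent of }(\zeta,D). \tag{3}$$
Here $\zeta\in\mathbb R^q$ has mean zero and identity covariance, and $B:\mathbb R^q\to\mathbb H$ is linear. The dimension $q$, the map $B$, and the laws of $G$ and $(\zeta,D)$ are unknown and may depend on the window.

MCAR corresponds to $q=0$. If $V$ is Gaussian, then (3) holds whenever the law of $O$ given $V$ depends on finitely many linear functionals of $V$. These may include $Y$, $\epsilon$, and values or integrals of the missing part of $X$.

## 3 Estimation Methods

By (3), $\mu_d-\mu_0$ and the range of $\Sigma_d-\Sigma_0$ lie in the range of $B$. These differences are observed on $J_d$. The task is to extend them to the whole window without knowing $B$.

### 3.1 Informatively Missing Functional Data without Measurement Error

The estimator has four steps.

Step 1: In each window, compute contour integrals of empirical moment generating functions.

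Step 2: Use them to build an operator that extends functions from $J_d$ to $J_0$.

Step 3: Correct the covariance in each window and join the windows.

Step 4: Apply (2).

Fix a window and put $M_d(w)=E_de^{\langle w,V\rangle}$ and $\dot M_0(w)=E_0[\Pi_0Ve^{\langle w,V\rangle}]$. A *probe* is a triple $\omega=(d,w,v)$, where $1\le d\le L$ and $w,v$ lie in the complexification of $\Pi_d\mathbb H$. Its *residue* is
$$h(\omega)=\frac{\kappa^2}{2\pi i}\oint_{|z|=1}\frac{M_d(w+zv)}{M_0(w+zv)}\,\dot M_0(w+zv)\,dz,\qquad \kappa=\min_{|z|=1}|M_0(w+zv)|, \tag{4}$$
with $h(\omega)=0$ if $\kappa=0$. Only observable quantities appear in (4). The key fact, Lemma 1, is that its real and imaginary parts lie in the range of $\Pi_0B$.

Fix a dense sequence of probes $\omega_k=(d_k,w_k,v_k)$, and let $r_k=\|w_k\|+\|v_k\|$. Let $A:\ell^2\to\mathbb H$ have as columns the real and imaginary parts of $2^{-k}e^{-r_k^3}h(\omega_k)$. Put $R_d=A(\Pi_dA)^+$, and define
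$$\delta_d=\Pi_0(\mu_d-\mu_0),\qquad \Delta_d=\Pi_0(\Sigma_d-\Sigma_0)\Pi_0,\qquad \bar\delta=\sum_dp_d\delta_d.$$
Under the assumptions below,
$$\delta_d=R_d\Pi_d(\mu_d-\mu_0),\qquad \Delta_d=R_d\Pi_d(\Sigma_d-\Sigma_0)\Pi_dR_d^*. \tag{5}$$
The law of total covariance and the partition of unity give
$$\Sigma^J:=\Pi_0\Sigma\Pi_0=\Pi_0\Sigma_0\Pi_0+\sum_{d\ge1}p_d(\Delta_d+\delta_d\otimes\delta_d)-\bar\delta\otimes\bar\delta,\qquad \Sigma=\sum_{k,l}\chi_k\Sigma^{J_{kl}}\chi_l. \tag{6}$$

To estimate these quantities, replace each $E_d$ by the average over subjects with label $d$. Define $\hat A$ from the first $n$ probes, with the other columns zero. Put $\hat R_d=\hat A(\Pi_d\hat A)^\dagger$, where $\dagger$ is the pseudo-inverse after singular values below $n^{-1/2}$ are discarded. Substituting $\hat R_d$, sample moments and sample proportions in (5) and (6) gives $\hat\Sigma$. Its blocks give $\hat\gamma$ through (2). If a label is absent from the sample, set the estimators to zero.

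We use the following assumptions, with a constant $K$. Assumptions (A2)–(A4) are imposed on each window.

(A1) $\operatorname{var}\langle\chi_kf,X\rangle\le K\operatorname{var}\langle f,X\rangle$ for all $f$ and $k$.

(A2) Model (3) holds, and $p_d\ge1/K$ for all $d$.

(A3) $\|\Pi_dB\theta\|\ge|\theta|/K$ for all $\theta\in\mathbb R^q$ and all $d$.

(A4) $\delta_d=Ac_d$ and $\Delta_d=A\Gamma_d$ for a vector $c_d$ and an operator $\Gamma_d$ of norm at most $K$.

(A5) $E\exp(\|V\|^2/K)\le2$, and $E\langle f,X-EX\rangle^4\le K\langle C_Xf,f\rangle^2$ for all $f$.

(A6) $K^{-1}j^{-a}\le\lambda_j\le Kj^{-a}$ and $|\gamma_j|\le Kj^{-b}$, where $a>1$ and $b>1/2$.

Assumption (A1) is void when complete curves occur. Otherwise it says that multiplication by $\chi_k$ is bounded on the reproducing kernel Hilbert space of $X$. This holds for smooth $\chi_k$ and Brownian or Matérn covariances.

Assumption (A3) says that the features are visible in the observed data. It holds for some $K$ if the columns of $B$ are linearly independent on each $J_d$, counting the response coordinate. An arbitrarily short interval can therefore serve for any finite $q$.

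We say that *the residues span* if $A$ and $\Pi_0B$ have the same range. In that case (A4) holds for some $K$. Theorem 3.3 and Corollary 3.4 verify spanning from primitive conditions. No spacing of the eigenvalues is required.

**Theorem 3.1.** *Two models that satisfy (A2)–(A5) and give the same law to the observations have the same $\mu$, $\Sigma$ and $\gamma$. If the residues span in both, they have the same law of $(X|_J,Y)$ for every window $J$.*

Let $\mathcal P_K$ be the class of models satisfying (A1)–(A6). Put $m=n^{1/(a+2b)}$ and $\rho=m^{-a}$.

**Theorem 3.2.** *Uniformly over $\mathcal P_K$, we have $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$ and*
$$\|\hat\gamma-\gamma\|^2=O_p\big(n^{-\frac{2b-1}{a+2b}}\big),\qquad \|C_X^{1/2}(\hat\gamma-\gamma)\|^2=O_p\big(n^{-\frac{a+2b-1}{a+2b}}\big). \tag{7}$$

These are the optimal rates for complete curves, and no reconstruction error appears. The estimator does not use $K$, $q$, $B$ or the selection rule.

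We now turn to spanning. Put $\psi(\theta)=Ee^{\theta^\top\zeta}$ and $\psi_d(\theta)=E_de^{\theta^\top\zeta}$ for $\theta\in\mathbb C^q$. A law on $\mathbb R^q$ has a *free normal coordinate* if, after an invertible linear map, its first coordinate is normal or constant and is independent of the others.

**Theorem 3.3.** *Assume (A2), (A3) and (A5). Suppose that the law of $\zeta$ given $D=0$ has no free normal coordinate. Suppose also that $\psi\ne0$ on a dense subset of the zero set of $\psi_0$.*

*(a) If $G$ is Gaussian, the residues span.*

*(b) For arbitrary $G$, the residues of $B\zeta+tG$ span for all real $t$ outside a locally finite set.*

The first hypothesis holds if the law of $\zeta$ given $D=0$ is bounded and not confined to a hyperplane. The second holds if $\zeta$ is Gaussian.

For Gaussian data the conditions become explicit. Call $s:\mathbb R^q\to[0,1]$ *bell-shaped* if there are $\ell\ne0$ and $\tau>0$ such that, on almost every line parallel to $\ell$,
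$$s(x+t\ell)=c_x\exp\{-\tau(t-t_x)^2\}\quad\text{for almost all }t.$$

**Corollary 3.4.** *Let $(X,Y,\zeta)$ be jointly Gaussian. Suppose that every curve is observed on a set $\mathcal T_0$, possibly empty, contained in every window, and take $L=1$ and $J_1=\mathcal T_0$. For each window $J$ let*
$$P(J\subset O\mid X,Y,\zeta)=s_J(\zeta),\qquad 0<Es_J(\zeta)<1.$$
*Assume that*

*(i) no nonzero linear combination of $\zeta$ is uncorrelated with $(X|_{\mathcal T_0},Y)$;*

*(ii) no $s_J$ is bell-shaped.*

*Then, after redundant features are removed, the residues span and (A2)–(A5) hold for some $K$. Under (A1) and (A6), the rates (7) follow.*

No smoothness or positivity of $s_J$ is needed. Condition (ii) holds for functions bounded away from zero, for indicators of arbitrary measurable sets, and for monotone functions of one index, such as the logistic and probit rules.

### 3.2 Informatively Missing Functional Data with Measurement Error

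Suppose now that we observe $Z_{il}=X_i(l/N)+\varepsilon_{il}$ at the points $l/N\in O_i$. We add the following assumptions.

(B1) The paths of $X$ and the functional parts of the columns of $B$ are continuous. Also $E\exp\{\sup_tX(t)^2/K\}\le2$ and $E\{X(s)-X(t)\}^4\le K|s-t|^{4\nu}$ for some $\nu\in(0,1]$.

(B2) The errors are i.i.d., centered and independent of all other variables, with $E\exp(\varepsilon_{il}^2/K)\le2$.

(B3) The sets $J_d$ are finite unions of intervals, and $N\ge(n/m)^{1+1/(2\nu)}$.

(B4) In each window, $A$ has $q$ singular values of size at least $1/K$.

Assumption (B4) holds for some $K$ whenever the residues span. Divide $\mathcal T$ into cells with lengths of order $(m/n)^{1/(2\nu)}$, so that each $J_d$ is a union of cells up to endpoints. On each cell, let $\tilde X_i$ be the average of the measurements in its interior. Apply the estimator of Section 3.1 to $(\tilde X_i,Y_i)$.

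**Theorem 3.5.** *The rates (7) hold for this estimator, uniformly over the models satisfying (A1)–(A6) and (B1)–(B4).*

The error law need not be known or Gaussian, because the errors become part of $G$. We do not claim that (B3) gives the smallest possible $N$.

## 4 Lower Bounds and Counterexamples

The first result is the usual complete-data bound ([6]), stated for our class.

**Theorem 4.1.** *Suppose that $\mathcal P_K$ is nonempty for some $K$. For all large $K$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{P\in\mathcal P_K}P\big(\|\tilde\gamma-\gamma\|^2\ge c\,n^{-\frac{2b-1}{a+2b}}\big)>0,$$
*and likewise for the second rate in (7). This holds even if $\tilde\gamma$ may use the complete curves.*

The second result shows that the incomplete cases, and both conditions of Corollary 3.4, are needed.

**Theorem 4.2.** *Let $O$ equal $[0,1]$ or $[0,1/2]$, and consider Gaussian models as in Corollary 3.4 that satisfy (A6).*

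*(a) There are two models satisfying (i) and (ii) with the same $p_0$, the same law of complete cases, and different slopes.*

*(b) There are two models satisfying (i) with the same law of all observations and different slopes.*

*(c) Consider models with $q\le2$ and $1/4\le s\le3/4$, so that (ii) holds. For large $n$, every estimator has error at least $c/\log n$ with probability at least $1/3$ under one of them. The constants in (A5) and (A6) can be kept fixed.*

In the design of [18], deleting the incomplete subjects under MCAR only reduces the sample size by a constant factor. By part (a), under informative missingness it destroys identifiability. Keeping them restores the optimal rate.

## 5 Discussion

We have shown that informative missingness driven by finitely many visible features need not slow the estimation of the slope. The features and the selection rule can both be unknown. Identification rests on the additive independence in (3), which remains an assumption about partly unobserved variables.

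The results concern rates, and no numerical performance is claimed. The constants can be very large when the relevant zeros lie far from the origin or the features are barely visible. A practical choice of probes and an efficient version of the estimator remain open. So do sparse measurements, and informative designs in which some pairs of points are never observed together.

## Appendix

In the proofs of the upper bounds, $c$, $\lesssim$ and $O_p$ are uniform over the class considered.

**Lemma 1.** *Under (A2), (A3) and the first part of (A5), $h(\omega)\in\Pi_0B\,\mathbb C^q$ for every probe.*

*Proof.* By independence and Fubini's theorem, $\|B\zeta\|$ and $\|G\|$ have sub-Gaussian tails. By (A3), so does $|\zeta|$. Hence $\psi_d$ is entire, with $|\psi_d(\theta)|\le c\,e^{c|\theta|^2}$. The functions $M_G(w)=Ee^{\langle w,G\rangle}$ and $\dot M_G(w)=E[\Pi_0Ge^{\langle w,G\rangle}]$ are entire along complex lines.

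With $\psi_d$ evaluated at $B^*w$, model (3) gives
$$M_d=\psi_dM_G,\qquad \dot M_0=M_G\,\Pi_0B\nabla\psi_0+\psi_0\dot M_G.$$
Wherever $M_0\ne0$, it follows that
$$\frac{M_d}{M_0}\dot M_0=M_d\,\Pi_0B\,\frac{\nabla\psi_0}{\psi_0}+\psi_d\dot M_G. \tag{8}$$
The last term is entire along the line $w+zv$, so its contour integral is zero. The other term takes values in $\Pi_0B\,\mathbb C^q$. ∎

**Lemma 2.** *For a continuous complex function $f$ on the unit circle, put $\Psi(f)=(\min|f|)^2/f$, with $\Psi(f)=0$ if $f$ has a zero. Then $\|\Psi(f)\|_\infty\le\|f\|_\infty$ and $\|\Psi(f_1)-\Psi(f_2)\|_\infty\le3\|f_1-f_2\|_\infty$.*

*Proof.* The first bound is clear. Let $\kappa_i=\min|f_i|$, and assume without loss that $\kappa_1\ge\kappa_2$ and $\kappa_1>0$. Then
$$\Psi(f_1)-\Psi(f_2)=\frac{\kappa_1^2-\kappa_2^2}{f_1}+\frac{\kappa_2^2(f_2-f_1)}{f_1f_2},$$
where the last term is omitted if $\kappa_2=0$. Since $\kappa_1-\kappa_2\le\|f_1-f_2\|_\infty$, the terms are bounded by $2\|f_1-f_2\|_\infty$ and $\|f_1-f_2\|_\infty$. ∎

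Let $S$ be a bounded operator from $\mathbb H$ to a real Hilbert space, and put $\xi=S\Pi_0(V-\mu)$. Say that $S$ has *size* $\sigma\ge1$ if $\|\operatorname{cov}\xi\|\lesssim1$ and $(E\|\xi\|^4)^{1/4}\lesssim\sigma$. The identity has size one.

**Lemma 3.** *Assume (A2)–(A4) and the first part of (A5). Then (5) holds. If $S$ and $S'$ have sizes $\sigma$ and $\sigma'$, then*
$$\|S(\hat\Sigma^J-\Sigma^J)S'^*\|=O_p(\sigma\sigma'n^{-1/2}).$$

*Proof.* **The population identity.** Fix $d$ and write $T=\Pi_dA$ and $R=R_d$. By Lemma 1 and (A3), $A=\Pi_0B(\Pi_dB)^+T$. Hence
$$R=\Pi_0B(\Pi_dB)^+TT^+,\qquad RT=A.$$
By (A4), $R\Pi_d\delta_d=\delta_d$ and $R\Pi_d\Delta_d=\Delta_d$. As $\Delta_d$ is self-adjoint, (5) follows. Also $\operatorname{cov}\xi\succeq S\Pi_0B(S\Pi_0B)^*$ by (3), so (A3) gives $\|SR\|\lesssim1$.

**The residues.** With probability tending to one, each label occurs at least $n/(2K)$ times. Condition on such labels. Within a label, the subjects are i.i.d. from a law with density at most $K$ with respect to $P$.

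Replacing the factor $\Pi_0V$ in $\dot M_0$ by $\Pi_0(V-\mu)$ changes the integrand in (4) by the entire function $-M_d\Pi_0\mu$. The same is true of the empirical version. With $F(z)=E_0[\xi e^{\langle w+zv,V\rangle}]$ and its empirical version $\hat F$, we therefore have
$$Sh=\frac1{2\pi i}\oint\Psi(M_0)M_dF\,dz,\qquad S\hat h=\frac1{2\pi i}\oint\Psi(\hat M_0)\hat M_d\hat F\,dz.$$

Put $r=\|w\|+\|v\|$. Assumption (A5) gives $Ee^{t\|V\|}\le2e^{Kt^2/4}$. By the Cauchy–Schwarz inequality, $E\|\hat F(z)-F(z)\|^2\lesssim\sigma^2e^{cr^2}/n$ for $|z|=2$. Cauchy's integral formula then gives
$$E\sup_{|z|=1}\|\hat F-F\|^2\lesssim\sigma^2e^{cr^2}/n.$$
The same bound, with $\sigma=1$, holds for $\hat M_0-M_0$ and $\hat M_d-M_d$. On the unit circle, $|M_0|$, $|M_d|$ and $\|F\|$ are $O(e^{cr^2})$. So are the fourth moments of $\sup|\hat M_0|$ and $\sup|\hat M_d|$.

The difference of the two integrands is
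$$\Psi(\hat M_0)\hat M_d(\hat F-F)+\Psi(\hat M_0)(\hat M_d-M_d)F+\{\Psi(\hat M_0)-\Psi(M_0)\}M_dF.$$
Lemma 2 and Hölder's inequality yield $E\|S(\hat h-h)\|\lesssim\sigma e^{cr^2}n^{-1/2}$. Sum over the columns, using $\sup_re^{cr^2-r^3}<\infty$. The omitted columns contribute $O(2^{-n})$, so
$$\|S(\hat A-A)\|=O_p(\sigma n^{-1/2}),\qquad\|\hat A-A\|=O_p(n^{-1/2}). \tag{9}$$

**The extension operator.** Put $\hat T=\Pi_d\hat A$, $\hat R=\hat R_d$ and
$$H=\hat A-R\hat T=(I-R\Pi_d)(\hat A-A).$$
By (9), $\|SH\|=O_p(\sigma n^{-1/2})$. We have
$$\hat R=R\hat T\hat T^\dagger+H\hat T^\dagger,\qquad \hat RT-A=R(\hat T\hat T^\dagger-I)T+H\hat T^\dagger T.$$
Here $\hat T\hat T^\dagger$ is an orthogonal projection and $\|\hat T^\dagger\|\le n^{1/2}$. Moreover,
$$\|(\hat T\hat T^\dagger-I)T\|\le n^{-1/2}+\|\hat T-T\|,\qquad\|\hat T^\dagger T\|\le1+n^{1/2}\|\hat T-T\|.$$
Consequently,
$$\|S\hat R\|=O_p(\sigma),\qquad\|S(\hat R\Pi_d-I)A\|=O_p(\sigma n^{-1/2}). \tag{10}$$

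**The moments.** Let $e_1$ and $e_2$ be the sampling errors in $\Pi_d(\mu_d-\mu_0)$ and $\Pi_d(\Sigma_d-\Sigma_0)\Pi_d$. Both have norm $O_p(n^{-1/2})$. Using $\Delta_d=A\Gamma_d=R\Pi_d\Gamma_d^*A^*$, we obtain
$$\hat\delta_d-\delta_d=\hat Re_1+(\hat R\Pi_d-I)Ac_d,$$
$$\hat\Delta_d-\Delta_d=\hat Re_2\hat R^*+(\hat R\Pi_d-I)A\Gamma_d\Pi_d\hat R^*+R\Pi_d\Gamma_d^*\{(\hat R\Pi_d-I)A\}^*.$$
By (10),
$$\|S(\hat\delta_d-\delta_d)\|=O_p(\sigma n^{-1/2}),\qquad\|S(\hat\Delta_d-\Delta_d)S'^*\|=O_p(\sigma\sigma'n^{-1/2}).$$
By (5), $\|S\delta_d\|$ and $\|S\Delta_dS'^*\|$ are bounded. Also $\hat p_d-p_d=O_p(n^{-1/2})$.

Finally, $S\Pi_0(\hat\Sigma_0-\Sigma_0)\Pi_0S'^*$ is the error of a sample cross-covariance. By the fourth moment bounds, its Hilbert–Schmidt norm is $O_p(\sigma\sigma'n^{-1/2})$. Substitution in (6) completes the proof. ∎

The next lemma uses a standard argument of the type in [4]. Put $C_\rho=C_X+\rho I$, and let $P_\rho$ project onto the span of the $\phi_j$ with $\lambda_j\ge2\rho$.

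**Lemma 4.** *Let $\hat C_X$ be compact and self-adjoint, with $\eta=\|C_\rho^{-1/2}(\hat C_X-C_X)C_\rho^{-1/2}\|\le1/2$. Then*
$$\|C_\rho^{1/2}(\hat\gamma-\gamma)\|\le4\|C_\rho^{-1/2}(\hat g-\hat C_X\gamma)\|+2\rho^{1/2}\{4\eta\|\gamma\|+\|(I-P_\rho)\gamma\|\}.$$

*Proof.* Write (2) as $\hat\gamma=W\hat g$. Let $Q$ be the spectral projection of $\hat C_X$ for $(-\infty,\rho)$. Then
$$\hat\gamma-\gamma=W(\hat g-\hat C_X\gamma)-Q\gamma.$$
The hypothesis gives $\hat C_X+\rho I\succeq C_\rho/2$. Therefore
$$0\preceq W\preceq2(\hat C_X+\rho I)^{-1}\preceq4C_\rho^{-1},\qquad\|\hat C_XQ\|\le\rho,\qquad\|C_\rho^{1/2}Q\|\le2\rho^{1/2}.$$
It remains to show that $\|QP_\rho\|\le4\eta$. Let $C^-$ invert $C_X$ on the range of $P_\rho$ and vanish on its complement. Then $\|C^-\|\le1/(2\rho)$ and $\|C_\rho^{1/2}C^-\|\le\rho^{-1/2}$. The identity
$$QP_\rho=(\hat C_XQ)(QP_\rho)C^-+Q(C_X-\hat C_X)C^-$$
gives $\|QP_\rho\|\le\|QP_\rho\|/2+2\eta$. ∎

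**Proof of Theorem 3.1.** The law of the observations determines $A$ and $R_d$. By (5) and (6), it determines $\Sigma$, and hence $\gamma$. It also determines $\Pi_0\mu=\Pi_0\mu_0+\bar\delta$ in every window, and hence $\mu$.

If the residues span, then $R_d\Pi_dB=\Pi_0B$. For real $w\in\Pi_0\mathbb H$, put $w'=\Pi_dR_d^*w$. Then $B^*w'=B^*w$, so
$$M_d(w)=M_0(w)M_d(w')/M_0(w').$$
The right side is observable. Thus the moment generating function $\sum_dp_dM_d$ of $\Pi_0V$ is determined. ∎

**Proof of Theorem 3.2.** We have
$$\hat\Sigma-\Sigma=\sum_{k,l}\chi_k(\hat\Sigma^{J_{kl}}-\Sigma^{J_{kl}})\chi_l.$$
Each $\chi_k$ has size one, so Lemma 3 gives the first claim.

Let $S_k(x,y)=C_\rho^{-1/2}\chi_kx$ and $\xi=S_k(V-\mu)$. By (A1), $\operatorname{cov}\xi\preceq KC_XC_\rho^{-1}$. Hence $\|\operatorname{cov}\xi\|\le K$ and
$$E\|\xi\|^2\le K\sum_j\frac{\lambda_j}{\lambda_j+\rho}\lesssim m.$$
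By (A5) and Minkowski's inequality, $E\|\xi\|^4\le K(E\|\xi\|^2)^2$. So $S_k$ has size $m^{1/2}$. Lemma 3 gives $\eta=O_p(mn^{-1/2})$, which is $o_p(1)$ because $a+2b>2$.

Put $u=(-\gamma,1)$. The functional part of $(\hat\Sigma-\Sigma)u$ is $\hat g-\hat C_X\gamma$, and the map $\langle\chi_lu,\cdot\rangle$ has size one. Lemma 3 therefore gives
$$\|C_\rho^{-1/2}(\hat g-\hat C_X\gamma)\|^2=O_p(m/n).$$
By (A6), $\|(I-P_\rho)\gamma\|^2\lesssim m^{1-2b}$. Lemma 4 now yields
$$\|C_X^{1/2}(\hat\gamma-\gamma)\|^2+\rho\|\hat\gamma-\gamma\|^2=O_p\big(m/n+m^{2-a}/n+m^{1-a-2b}\big)=O_p(m/n).$$
This is (7). ∎

**Proof of Theorem 3.3.** Let $\mathcal Z=\{\psi_0=0\}\subset\mathbb C^q$. We use a standard fact about analytic hypersurfaces ([3]). The regular points are open and dense in $\mathcal Z$, and near each of them $\psi_0=f^k$ for an integer $k\ge1$ and a holomorphic $f$ with $\nabla f\ne0$. Call $\nabla f$ a normal. Let $\mathcal Z'$ be the set of regular points where $\psi\ne0$. It is open and dense in $\mathcal Z$.

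**The real and imaginary parts of the normals on $\mathcal Z'$ span $\mathbb R^q$.** Suppose instead that a real $u\ne0$ is orthogonal to all of them. The constant vector field $u$ is then tangent to $\mathcal Z'$. So for $\theta_0\in\mathcal Z'$ we have $\psi_0(\theta_0+tu)=0$ for small real $t$. The identity theorem and density give $\mathcal Z+\mathbb Cu=\mathcal Z$. This also holds if $\mathcal Z$ is empty.

Since $\psi_0>0$ on $\mathbb R^q$, the function $z\mapsto\psi_0(\theta+zu)$ has no zeros when $\theta$ is real. It has order at most two. By Hadamard's factorization theorem, the convex function $\Lambda=\log\psi_0$ on $\mathbb R^q$ satisfies
$$\Lambda(\theta+tu)=\Lambda(\theta)+t\beta(\theta)+t^2\tau(\theta).$$
The function $\tau(\theta)=\lim_{t\to\infty}\Lambda(\theta+tu)/t^2$ is convex and bounded above, so it is constant. Next,
$$\pm\beta(\theta)=\lim_{t\to\infty}\{\Lambda(\theta\pm tu)-t^2\tau\}/t$$
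is convex for both signs. Hence $\beta(\theta)=\beta_0+\ell^\top\theta$. Since $\beta=\partial_u\Lambda$, we have $\ell^\top u=2\tau$.

If $\tau=0$, then $u^\top\zeta$ is constant given $D=0$. Otherwise $\mathbb R^q=\mathbb Ru\oplus\ell^\perp$, and
$$\Lambda(\theta+tu)=\Lambda(\theta)+t\beta_0+t^2\tau\qquad(\theta\in\ell^\perp).$$
Then, given $D=0$, the variable $u^\top\zeta$ is normal and independent of the projection of $\zeta$ on $\ell^\perp$. Both cases give a free normal coordinate, which is a contradiction.

**Normals are residues.** Choose finitely many points of $\mathcal Z'$ whose normals already span in this sense, and let $\theta_0$ be one of them. As $\psi=\sum_dp_d\psi_d$, some $d\ge1$ has $\psi_d(\theta_0)\ne0$. By (A3), there is a complex $w$ in $\Pi_d\mathbb H$ with $B^*w=\theta_0$.

Suppose that $M_G(w)\ne0$. By (A3) again, choose $v\in\Pi_d\mathbb H$ with $\nabla f(\theta_0)^\top B^*v\ne0$. Scale it so that $z=0$ is the only zero of $M_0(w+zv)$ in the closed unit disc. Since $\nabla\psi_0/\psi_0=k\nabla f/f$, formula (8) gives
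$$h(d,w,v)=\frac{\kappa^2k\,M_d(w)}{\nabla f(\theta_0)^\top B^*v}\;\Pi_0B\nabla f(\theta_0),$$
and the scalar factor is nonzero.

By Lemma 2, $h$ is continuous in the probe. The range of $A$ is finite-dimensional, hence closed, so it contains the real and imaginary parts of every residue. The residues therefore span if $M_G(w)\ne0$ at each of the finitely many chosen $w$.

For Gaussian $G$, the function $M_G$ has no zeros, which proves (a). For $tG$ the requirement is $M_G(tw)\ne0$, with the same points $w$. Each map $t\mapsto M_G(tw)$ is entire and equals one at zero, which proves (b). ∎

**Proof of Corollary 3.4.** Fix a window and write $s=s_J$. The vectors $\ell$ such that $s(\cdot+t\ell)=s$ almost everywhere for every $t$ form a subspace. Replace $\zeta$ by its projection on the orthogonal complement. Conditions (i) and (ii) are preserved, and $s$ now has no direction of invariance.

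Put $B\theta=E[V\,\theta^\top\zeta]$ and $G=V-B\zeta$. Then $G$ is Gaussian and independent of $\zeta$. It is independent of $(\zeta,D)$ because $P(D=0\mid G,\zeta)=s(\zeta)$. Thus (A2) holds for large $K$. Condition (i) gives (A3), and Gaussianity gives (A5). If $q=0$, the residues span by Lemma 1.

Let $q\ge1$. Since $\psi$ has no zeros, by Theorem 3.3(a) it suffices to exclude a free normal coordinate. The density of $\zeta$ given $D=0$ is $s/p_0$ times the standard normal density. A free normal coordinate would give a direction $\ell$ such that, on almost every line parallel to $\ell$,
$$s(x+t\ell)=c_x\exp(-\tau t^2+\beta_xt),$$
with the same $\tau$ on all lines. As $s$ is bounded and nonzero, $\tau\ge0$. If $\tau>0$, then $s$ is bell-shaped. If $\tau=0$, boundedness forces $\beta_x=0$ whenever $c_x>0$, so $s$ is invariant along $\ell$. Both cases are excluded. ∎

**Proof of Theorem 3.5.** Define $\tilde X$ on all of $\mathcal T$ by introducing errors at the unobserved grid points as well. Put $e=\tilde X-X$ and $\iota=(m/n)^{1/2}$. Each cell contains at least a constant multiple of $n/m$ grid points, so $(E\|e\|^4)^{1/4}\lesssim\iota$. Note that $\iota^2/\rho=m^{1-2b}\to0$.

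Cell averaging is linear and the errors are independent of the other variables. Hence $\tilde V=(\tilde X,Y)$ satisfies (3) with the same $\zeta$. Its loading map is $\tilde B\theta=E[\tilde V\theta^\top\zeta]$, so $\|\tilde B-B\|\lesssim\iota$. By (B1), (B2) and Jensen's inequality, $\tilde V$ satisfies the first part of (A5) with a larger constant. For $\|w\|\le r$,
$$|e^{\langle w,\tilde V\rangle}-e^{\langle w,V\rangle}|\le r\|e\|\exp(r\|V\|+r\|\tilde V\|).$$
With Lemma 2, this gives $\|\tilde A-A\|\lesssim\iota$.

By Lemma 1 and (B4), for large $n$ the operator $\tilde A$ has rank $q$, and its nonzero singular values are at least $1/(2K)$. Its range therefore equals that of $\Pi_0\tilde B$. Thus $\tilde V$ satisfies (A2)–(A4) with a larger constant.

The operators $S_k$, still formed from $C_X$, have size $m^{1/2}$ for $\tilde V$, because $\iota\rho^{-1/2}\to0$. Lemma 3 then bounds the sampling errors as in Theorem 3.2, now around the covariance blocks $\tilde C$ and $\tilde g$ of $\tilde V$.

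Since $\operatorname{cov}(\tilde X,\epsilon)=0$, we have $\tilde g-\tilde C\gamma=-\operatorname{cov}(\tilde X,\langle\gamma,e\rangle)$. The Cauchy–Schwarz inequality gives
$$\|C_\rho^{-1/2}(\tilde g-\tilde C\gamma)\|\lesssim\iota,\qquad\|C_\rho^{-1/2}(\tilde C-C_X)C_\rho^{-1/2}\|\lesssim\iota\rho^{-1/2}.$$
So $\eta=o_p(1)$, and every term in the bound of Lemma 4 is $O_p(\iota)$. ∎

**Proof of Theorem 4.1.** Take $C_X$ and the law of $O$ from any member of the class. Let $X$ be centered Gaussian and $\epsilon$ standard normal, with $X$, $\epsilon$ and $O$ independent. For $k=\lceil m\rceil$, consider
$$\gamma^\theta=c_0\sum_{j=k+1}^{2k}\theta_jj^{-b}\phi_j,\qquad\theta_j\in\{0,1\}.$$
These models have $q=0$ and lie in $\mathcal P_K$ for large $K$.

The Varshamov–Gilbert bound gives at least $2^{k/8}$ vectors $\theta$ at mutual Hamming distance at least $k/8$. Their squared distances in the two norms are at least of order $m^{1-2b}$ and $m^{1-a-2b}$. The Kullback–Leibler divergence between complete samples is at most $c_0^2Knk^{1-a-2b}/2\le c_0^2Kk/2$. For small $c_0$, Fano's inequality gives the result ([16], Chapter 2). ∎

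**Proof of Theorem 4.2.** Choose an orthonormal system with $\phi_1=0$ on $[0,1/2]$. Let
$$X=U\phi_1+\sum_{j\ge2}j^{-a/2}N_j\phi_j,$$
where the $N_j$ are independent standard normal variables, independent of $(U,Y,O)$. Let $(U,Y)$ be centered normal with density $f$, and let the curve be complete with probability $s(U,Y)$. The slope is $\phi_1\operatorname{cov}(U,Y)/\operatorname{var}U$. The product $sf$ determines $p_0$ and the law of the complete cases. Together with the law of $Y$, it determines the law of all observations.

(a) Let $Y$ have the $N(0,v)$ density $f_v$, for $v=1$ or $2$. Let $U-Y$ be standard normal and independent of $Y$. Take $s=c\,1\{|y|\le1\}/f_v(y)$ with small $c$. Conditions (i) and (ii) hold with $\zeta=Y/\sqrt v$. The product $sf$ does not depend on $v$, but the slopes are $\phi_1/2$ and $2\phi_1/3$.

(b) Let $(U,Y)$ have covariance $I+\beta\beta^\top$, with $\beta=(0,1)^\top$ or $(1,1)^\top$. Let $f_0$ be the standard bivariate normal density, and take $s=cf_0/f$ with small $c$. Then $s$ is a Gaussian bell in $\beta_1U+\beta_2Y$. This variable is correlated with $Y$, so (i) holds. Both models have $sf=cf_0$ and $Y\sim N(0,2)$. The slopes are $0$ and $\phi_1/2$.

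(c) This construction follows the idea of [13]. Let $f_r$ be the bivariate normal density with standard margins and correlation $r=c_1/\log n$. For small $c_1$, we have $1/2\le f_0/f_r\le3/2$ on the disc $u^2+y^2\le6\log n$. Under $f_0$ take $s=1/2$. Under $f_r$ take $s=f_0/(2f_r)$ on the disc and $s=1/2$ outside it.

The products $sf$ agree on the disc, and its complement has probability at most $n^{-2}$ under either law. The laws of the two samples are therefore at total variation distance $O(1/n)$. The slopes are at distance $r$, so Le Cam's two-point bound proves the claim. ∎
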